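# Strategy-proofness and Pareto optimality in the Roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto optimal matching of roommates can be found by letting the agents choose partners in turn, and then no agent gains by lying. We prove a converse. For an even number $n\ge4$ of agents with strict and complete preference lists, a deterministic mechanism is strategy-proof and Pareto optimal if and only if it is a sequential dictatorship, in which the next chooser may depend on the lists of the agents already matched. Earlier characterisations required group strategy-proofness. It follows that every such mechanism returns $n(n-2)/4$ blocking pairs on some instance that has a stable matching, and $n^2/32+O(n^{3/2})$ blocking pairs on average. We extend the characterisation to rooms of any fixed size. We also extend it, with an exception for the last two agents, to coalition formation with unrestricted strict preferences in which all singletons and pairs are permitted.

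## 1 Introduction

An instance of the Stable Roommates problem with complete lists (SRC) has a set $A$ of $n$ agents, where $n\ge4$ is even. Each agent $a$ has a *preference list* $P_a$, which ranks all the other agents in strict order. We call $P=(P_a)_{a\in A}$ a *profile*. Two agents form a *blocking pair* of a perfect matching $M$ if each prefers the other to his partner, and $M$ is *stable* if it has no blocking pair. We write $M(a)$ for the partner of $a$.

A stable matching need not exist [5]. Abraham and Manlove [1] therefore studied *Pareto optimal* matchings, those in which no agent can be made better off unless another is made worse off. Their Algorithm Greedy-POM finds one by taking the agents in turn and giving each unmatched agent his favourite unmatched partner. They also studied how to select a better Pareto optimal matching, such as one with the fewest blocking pairs.

In practice the lists are supplied by the agents, so we should ask which selections leave them no reason to lie. A *mechanism* is a map $f$ from profiles to matchings; thus mechanisms are deterministic unless we say otherwise. It is *Pareto optimal* if all its outputs are. It is *strategy-proof* if no agent can ever obtain a better partner by changing only his own list.

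Greedy-POM has both properties. It keeps them if the next chooser is named by a *selection rule* $\pi$, meaning any function that takes a nonempty set $B\subseteq A$ and the lists of the agents outside $B$, and returns a member of $B$. We call the resulting mechanism, shown in Figure 1, a *sequential dictatorship*. For now, a *room* is just a pair of agents.

```
B := A;  M := ∅;
while B ≠ ∅
    d := π(B, the lists of the agents outside B);
    R := the room contained in B that d most prefers;
    M := M ∪ {R};  B := B \ R;
output M;
```

**Fig. 1.** The sequential dictatorship with selection rule $\pi$.

Our main result is that these are the only strategy-proof and Pareto optimal mechanisms for SRC. In particular, every such mechanism has a *dictator*, a fixed agent who receives his first choice at every profile. This is an analogue for roommates of the Gibbard–Satterthwaite theorem [6, 13]. That theorem does not apply directly when $n\ge6$, because an agent is indifferent between matchings that give him the same partner.

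Section 2 develops the tools, and Section 3 proves the characterisation (Theorem 1). Section 4 determines its cost in stability (Theorems 2 and 3). Section 5 treats rooms of a fixed size $k\ge3$ (Theorem 4), and arbitrary families of rooms that include all singletons and pairs (Theorem 5). The latter covers roommates who may prefer to live alone, and hedonic games with unrestricted strict preferences.

Two remarks place these results among earlier work. Firstly, the closest result is due to Root and Ahn [11], who proved that *group* strategy-proof and Pareto optimal mechanisms for SRC are sequential dictatorships. Bade and Root [2] proved the counterpart in which agents may remain single. Like these authors, we use induction on the number of agents, and the Gibbard–Satterthwaite theorem for four agents. Group strategy-proofness amounts here to strategy-proofness together with *non-bossiness* [14]: an agent who changes his list and keeps his partner must leave the whole matching unchanged. This is a real restriction. For $n\ge6$ it excludes, for example, the sequential dictatorship whose second chooser is the favourite remaining agent of the first chooser's partner. It is also what allows a known outcome to be carried from one profile to another. We replace it by Proposition 1, which follows from strategy-proofness alone. Non-bossiness is likewise assumed in Rodríguez-Álvarez's characterisation of individually rational coalition formation rules [10].

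Secondly, bipartite problems behave differently. Roth [12] showed that strategy-proofness is incompatible with stability in the marriage problem. But strategy-proofness and Pareto optimality do not force a dictator there, since one side can be treated as houses and allocated by top trading cycles [15]. For house allocation, the group strategy-proof and Pareto optimal mechanisms have been characterised [9], whereas Root and Ahn [11] record the corresponding question for individual strategy-proofness as open.

## 2 Preliminary definitions and results

We work in enough generality to cover Section 5 as well.

**Definition 1.** *A* setting *consists of a set $A$ of $n$ agents and a family of nonempty subsets of $A$, called* rooms*, of one of the following two kinds.*

1. *In the $k$-uniform setting, the rooms are all the $k$-subsets of $A$, where $k\ge2$, $k$ divides $n$ and $n\ge2k$.*
2. *In a flexible setting, $n\ge3$ and the rooms include all singletons and all pairs.*

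*A list for an agent is any strict ranking of the rooms containing him, and a matching is a partition of $A$ into rooms.*

Thus SRC is the 2-uniform setting. In every setting, each agent lies in at least three rooms and every two agents lie in a common room. The definitions of Section 1 concerning mechanisms carry over, with rooms in place of partners. From the viewpoint of agent $a$, we often write $b$ for the room $\{a,b\}$. Unless stated otherwise, $f$ is a strategy-proof and Pareto optimal mechanism.

We use option sets, as in [3]. The set $O_a(P)$ of *options* of $a$ consists of the rooms that $a$ can obtain by submitting some list, the other lists being as in $P$. It does not depend on $P_a$. By strategy-proofness, $a$ receives his best option. Hence an agent who misses his first choice cannot obtain it with any list, and an agent who receives his last choice has no other option.

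A room is *unanimous* if it is the first choice of all its members. A profile is *unanimous for $M$* if every room of $M$ is unanimous. In that case $f$ returns $M$, by Pareto optimality.

Let $U(P_q,R)$ be the set of rooms above $R$ in the list $P_q$. The following proposition limits the influence of $q$ on the options of anyone who can obtain a room with $q$.

**Proposition 1.** *Let $R\in O_d(P)$ and $q\in R\setminus\{d\}$. Let $P'$ differ from $P$ only in $q$'s list, with $U(P'_q,R)\subseteq U(P_q,R)$. Then*
$$R\in O_d(P')\subseteq O_d(P).$$
*If $U(P'_q,R)=U(P_q,R)$, then $O_d(P')=O_d(P)$.*

*Proof.* Fix any list for $d$. If $R$ is formed when $q$ submits $P_q$, then no room of $U(P_q,R)$ is an option of $q$. Hence $R$ is also formed when $q$ submits $P'_q$. Taking a list for $d$ that begins with $R$ gives $R\in O_d(P')$.

Now let $S\in O_d(P')\setminus\{R\}$, and let $d$'s list begin with $S,R$. When $q$ submits $P'_q$, agent $d$ receives $S$, so $R$ is not formed. Therefore $R$ is not formed when $q$ submits $P_q$. As $R\in O_d(P)$, agent $d$ must then receive $S$. So $S\in O_d(P)$. For the last assertion, exchange $P$ and $P'$. □

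When we restrict $f$ to a subset of the agents, their lists contain entries that are irrelevant to the smaller problem. The mechanism may read these entries, but they cannot change the dictator.

**Proposition 2.** *Suppose that $B\subseteq A$, with the rooms contained in it, is a setting in which every strategy-proof and Pareto optimal mechanism has a dictator. Fix the lists outside $B$. For each $b\in B$, let $\mathcal L_b$ be a set of lists inducing every ranking of $b$'s rooms inside $B$. Suppose that, throughout $\prod_{b\in B}\mathcal L_b$, each member of $B$ receives a room inside $B$. Then a unique $d\in B$ receives his best room inside $B$ throughout $\prod_{b\in B}\mathcal L_b$.*

*Proof.* Let $\sigma$ choose, for each $b\in B$ and each ranking of his rooms inside $B$, an extension in $\mathcal L_b$. Composing $f$ with $\sigma$ gives a strategy-proof and Pareto optimal mechanism on $B$, which has a dictator.

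Two distinct agents can be given incompatible first choices, so this dictator is unique. Suppose that $\sigma$ and $\sigma'$ differ at just one ranking of one agent $b$. Since $b$ has at least two rankings with any given first choice, we can give any two agents incompatible first choices while avoiding that ranking. The two mechanisms agree at such a profile, so their dictators are equal. Hence the dictator is independent of $\sigma$. Finally, every profile in $\prod_b\mathcal L_b$ is used by some $\sigma$. □

The Gibbard–Satterthwaite theorem [6, 13] states that, if $X$ is a finite set with $|X|\ge3$, then every strategy-proof map from profiles of strict rankings of $X$ onto $X$ has a dictator.

In a uniform setting, call a profile *$B$-closed* if $A\setminus B$ is partitioned into unanimous rooms, and each member of $B$ ranks his rooms inside $B$ above all his other rooms.

**Proposition 3.** *In the $k$-uniform setting:*

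1. *if $n=2k$, then $f$ has a dictator;*
2. *at a $B$-closed profile, every agent outside $B$ receives his first choice.*

*Proof.* If $n=2k$, each agent's rooms correspond bijectively to the matchings. There are at least three matchings, and $f$ is onto by Pareto optimality. So the Gibbard–Satterthwaite theorem gives Part 1.

For Part 2, call an agent outside $B$ *tidy* if he ranks the rooms disjoint from $B$ above all others. Take a counterexample with as many tidy agents as possible. Any agent outside $B$ who misses his first choice is tidy. Otherwise he could become tidy while keeping that first choice, and he would still miss it.

Suppose that some rooms of the output meet both $B$ and $A\setminus B$. Their occupants from $A\setminus B$ are all tidy, and the number of occupants from each side is a multiple of $k$. Regrouping them into rooms inside $B$ and rooms disjoint from $B$ benefits them all, a contradiction. So there are no such rooms. Giving every agent outside $B$ his first choice is now a Pareto improvement, again a contradiction. □

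Suppose that $P$ partitions $A\setminus B$ into unanimous rooms, that $|B|\ge2k$, and that dictators are known to exist for $|B|$ agents. By Propositions 2 and 3, a unique member of $B$ receives his first choice at every $B$-closed profile agreeing with $P$ outside $B$. We call him the *local dictator* $\delta(B,P)$. He depends only on the lists outside $B$.

The next result will let us compare local dictators.

**Proposition 4.** *Let $k\ge2$ and $n\ge3k$. Suppose that each $k$-subset $e$ of $A$ is assigned an agent $D(e)\notin e$. Then there are disjoint $k$-subsets $e,g$ with $D(e)\notin g$ and $D(g)\notin e$.*

*Proof.* Suppose not. For a uniformly random ordered pair of disjoint $k$-sets, each of the events $D(e)\in g$ and $D(g)\in e$ has probability $k/(n-k)\le1/2$. At least one always occurs. Hence $n=3k$, and exactly one always occurs.

Fix $e$, and put $y=D(e)$ and $T=A\setminus(e\cup\{y\})$, so that $|T|=2k-1$. For $u\in e$, let $e_u=(e\setminus\{u\})\cup\{y\}$. Every $k$-subset $g$ of $T$ has $D(g)\in e$, and therefore
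$$D(g)=u\iff D(g)\notin e_u\iff D(e_u)\in g.$$
So each such $g$ contains $D(e_u)$ for exactly one index $u$. But if $D(e_u)\in T$ for two indices, some $g$ contains both of these agents. If $D(e_u)\in T$ for at most one index, some $g$ contains none of them, since $2k-2\ge k$. □

## 3 Strategy-proof mechanisms for the Roommates problem

We first show that an agent who can choose any partner at a single unanimous profile must be a dictator. We then find such an agent.

### Extreme profiles

This subsection applies both to SRC and to flexible settings.

**Definition 2.** *Let $d\in B\subseteq A$, and fix the lists outside $B$. An agent $q\ne d$ is* keen *if he ranks $\{d,q\}$ first, and* averse *if he ranks it last. A profile is* extreme *if every member of $B\setminus\{d\}$ is keen or averse, and its* type *is then the set of keen members. We say that $d$* commands *$B$ at $P$ if $\{d,q\}\in O_d(P)$ for all $q\in B\setminus\{d\}$.*

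If $d$ commands $B$ at one extreme profile, then $O_d$ is the same at every profile of that type. This follows by applying the last assertion of Proposition 1 to one agent at a time. So we may speak of $d$ commanding $B$ *at a type*.

**Lemma 1.** *If $d$ commands $B$ at every type, then he commands $B$ at every profile $P$ with the fixed lists outside $B$. Moreover*
$$O_d(P^+)\subseteq O_d(P)\subseteq O_d(P^-),$$
*where $P^+$ has type $B\setminus\{d\}$ and $P^-$ has type $\emptyset$.*

*Proof.* We prove the first assertion by induction on the number of members of $B\setminus\{d\}$ who are neither keen nor averse. Let $q$ be such an agent. Making him averse or keen gives profiles $P'$ and $P''$ respectively, at both of which $d$ commands $B$. Proposition 1, applied from $P'$ to $P$, gives $q\in O_d(P)$. Applied from $P$ to $P''$, it gives $O_d(P'')\subseteq O_d(P)$. So $d$ commands $B$ at $P$. The displayed inclusions now follow by repeated use of Proposition 1. □

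Let $d,q,r$ be distinct. We say that a profile *isolates* $q$ and $r$ if:

- each of $q,r$ ranks $\{q,r\}$ above all his other rooms avoiding $d$; and
- each agent outside $\{d,q,r\}$ ranks his rooms avoiding $d,q,r$ above his other rooms avoiding $d$.

These conditions are compatible with any choice of keen and averse agents. They have the following consequence.

**(I)** *If the profile isolates $q$ and $r$, and $d$'s room contains neither of them, then $\{q,r\}$ is formed.*

Otherwise we could put $q$ and $r$ together. In SRC we would pair their two former partners, and in a flexible setting we would put each of their former roommates alone. Everyone involved would benefit.

**Lemma 2.** *Suppose that either $B=A$, or the setting is SRC with $n=6$ and $A\setminus B$ is a unanimous pair. If $d$ commands $B$ at every type of size at most 1, then he commands $B$ at every profile with the fixed lists outside $B$.*

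*Proof.* By Lemma 1 it suffices to treat each type $Y$, and we use induction on $|Y|$. Let $q,r$ be distinct members of $Y$. Choose a profile $P$ of type $Y$ in which $q$'s list begins with $d,r$ and $r$'s list begins with $d,q$. If $B=A$, choose $P$ to isolate $q$ and $r$.

Every member of $Y$ is in $O_d(P)$, by the induction hypothesis and Proposition 1. Suppose that some $j\in B\setminus\{d\}$ is not, so that $j\notin Y$. Let $d$'s list begin with $j,q$. Then $d$ is matched with $q$, and $r$ receives neither of his first two choices.

Now let $r$ move $d$ to the end of his list. The type becomes $Y\setminus\{r\}$, so $d$ is matched with $j$. If $B=A$, then $\{q,r\}$ is formed, by (I). In the six-agent case the remaining agents are $q$, $r$ and a unanimous pair, so Pareto optimality again forces $\{q,r\}$. Thus $r$ gains by lying, a contradiction. □

### Unanimous profiles

For the rest of this section the setting is SRC. Local dictators of four-agent sets exist by Proposition 3.

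**Lemma 3.** *Let $P$ be unanimous for $M$.*

1. *For $q\notin\{d,M(d)\}$, we have $q\in O_d(P)$ if and only if $d=\delta(\{d,M(d),q,M(q)\},P)$.*
2. *Let $q\in O_d(P)$. Suppose that $P'$ is unanimous for $M$, differs from $P$ only in $q$'s list, and has $U(P_q,d)\subseteq U(P'_q,d)$. Then $O_d(P)\subseteq O_d(P')$.*

*Proof.* For Part 1, put $B=\{d,M(d),q,M(q)\}$, and let $d$'s list begin with $q,M(d),M(q)$. Allow the other members of $B$ to use any lists with their original first choices. As $M(d)$ is an option of $d$, there are two cases.

- *Case (i):* $d$ receives $q$. Then no other member of $B$ receives his first choice.
- *Case (ii):* $d$ receives $M(d)$. Then the output is $M$ by Pareto optimality, and every other member of $B$ receives his first choice.

Whether an agent receives his first choice does not depend on the rest of his list. So the same case persists as the three agents, one at a time, rearrange their lists to make the profile $B$-closed. At that profile, Case (i) holds exactly when $d$ is the local dictator.

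For Part 2, we have $q\in O_d(P')$. This is immediate if $q=M(d)$. Otherwise it follows from Part 1, because the local dictator does not depend on $q$'s list. Now apply Proposition 1 from $P'$ to $P$. □

**Lemma 4.** *If $d$ commands $A$ at some unanimous profile, then $d$ is a dictator.*

*Proof.* Let the profile be unanimous for $M$, and let $j=M(d)$. By Lemma 3(2), we may assume that all agents other than $d$ and $j$ are averse. By Lemma 3(1), $d$ is the local dictator of $\{d,j\}\cup e$ for every other pair $e\in M$, and so $j$ has no option except $d$. Therefore $j$ remains an option of $d$ when $j$ becomes averse. By Proposition 1, this change removes none of $d$'s options. Hence $d$ commands $A$ at type $\emptyset$.

Next let $q\ne d$. Take a unanimous profile $P$ of type $\{q\}$, and let $e\ne\{d,q\}$ be one of its unanimous pairs. Put $B=\{d,q\}\cup e$ and $x=\delta(B,P)$, and suppose that $x\ne d$. Change the lists in $B$ so that $\{d,x\}$ is unanimous and the other two members form a unanimous pair of averse agents. The local dictator is still $x$, so $x$ has an option other than $d$, by Lemma 3(1). If $x$ now becomes averse, he is not matched with $d$, although $d$ ranks him first. This contradicts the conclusion for type $\emptyset$.

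Thus $x=d$ for every $e$, and $d$ commands $A$ at type $\{q\}$ by Lemma 3(1). Lemma 2 completes the proof. □

### Six agents

**Lemma 5.** *Let $n=6$. Fix lists for a pair $e$ that make it unanimous, and let $d$ be the local dictator of $B=A\setminus e$. Then $d$ commands $B$ whatever lists the members of $B$ submit.*

*Proof.* Let $T=B\setminus\{d\}$. Each type of size 1 contains a unanimous profile, at which $d$ commands $B$ by Lemma 3(1). By Lemma 2, it remains to treat type $\emptyset$.

It is enough to find one profile of type $\emptyset$ at which $d$ has an option in $T$. For making that agent keen gives a type of size 1, and Proposition 1 then shows that all of $T$ were already options.

Write $e=\{z,z'\}$. As $|T|=3$, some $q\in T$ is the favourite member of $T$ of neither $z$ nor $z'$. Write $T=\{q,r,s\}$, and consider the lists
$$
\begin{array}{rlllll}
d:&q&\ldots\\
q:&r&s&z&z'&d\\
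r:&q&z&z'&s&d\\
s:&q&z&z'&r&d
\end{array}
$$
Suppose that $d$ is matched outside $T$, say with $z'$.

If $r$ moves $d$ to the front of his list, the type becomes $\{r\}$, so $d$ is matched with $q$. Then $r$ receives neither of his first two choices, $d$ and $q$. Hence $q$ is not an option of $r$ at the displayed profile. Similarly $q$ is not an option of $s$. So the output contains $\{q,z\}$ and $\{r,s\}$.

By the choice of $q$, agent $z$ prefers one of $r,s$ to $q$, say $r$. Replacing these two pairs by $\{r,z\}$ and $\{q,s\}$ benefits all four agents, a contradiction. So $d$ has an option in $T$. □

**Lemma 6.** *If $n=6$, then $f$ has a dictator.*

*Proof.* For each pair $e$, choose lists $P_e$ making it unanimous, and let $D(e)$ be the resulting local dictator of $A\setminus e$. Take $e,g$ as in Proposition 4. Write $d=D(e)$ and $A\setminus(e\cup g)=\{d,x\}$, so that $D(g)\in\{d,x\}$. Extend $P_e$ and $P_g$ to a unanimous profile $P$.

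If $D(g)=x$, the members of $e$ are options of $x$ at $P$, by Lemma 3(1). By ranking $d$ last, $x$ then avoids $d$, who ranks him first. This contradicts Lemma 5. Hence $D(g)=d$. By Lemma 3(1), $d$ commands $A$ at $P$, and Lemma 4 applies. □

### The characterisation

**Theorem 1.** *A mechanism for SRC with an even number $n\ge4$ of agents is strategy-proof and Pareto optimal if and only if it is a sequential dictatorship.*

*Proof.* A sequential dictatorship does not read an agent's list until he either chooses or has been chosen. In the first case he receives his best available room, and in the second his room is already fixed. So the mechanism is strategy-proof. Pareto optimality follows as for Greedy-POM [1]: given any other matching $M'$, the chooser at the first step whose room is not in $M'$ is worse off in $M'$.

For the converse, we first show that $f$ has a dictator. By Proposition 3 and Lemma 6, we may assume that $n\ge8$. Let $P$ be unanimous for $M$. For distinct $e,g\in M$, put $w(e,g)=\delta(e\cup g,P)$, and say that $e$ *beats* $g$ if $w(e,g)\in e$. This defines a tournament on $M$.

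Take three pairs $e,g,h\in M$, with union $B$. By Lemma 6, the local dictator $d=\delta(B,P)$ exists; say $d\in e$. Change the lists in $B$ to obtain a $B$-closed profile, still unanimous for $M$, in which all members of $g\cup h$ rank $d$ second. There $d$ commands $B$. Now restore the original lists one at a time. By Lemma 3(2), $d$ loses no options. Hence $w(e,g)=w(e,h)=d$, by Lemma 3(1).

So the tournament has no directed triangle, and some pair $e$ beats all the others. The previous paragraph also shows that $w(e,g)$ is then the same agent for all $g\ne e$. This agent commands $A$ at $P$, and is a dictator by Lemma 4.

We now construct the selection rule step by step. Suppose that the lists outside $B$ are fixed, and that $f$ forms the rooms chosen so far whatever the members of $B$ submit. This holds initially, with $B=A$. If $B$ is a single room, select any member. Otherwise apply Proposition 2, with all lists allowed, and select the agent $d$ that it provides. He depends only on $B$ and the lists outside $B$. Once $d$'s list is fixed, $f$ gives him his best room $R$ inside $B$, whatever the others in $B$ submit. So the supposition holds for $B\setminus R$, and we may continue. □

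A dictator persists if lists may contain ties.

**Corollary 1.** *Let $n\ge4$ be even, and allow all complete lists with ties. Then every strategy-proof and Pareto optimal mechanism has a fixed agent who always receives one of his most preferred partners.*

*Proof.* Let $d$ be the dictator on strict profiles. We show that every other agent is an option of $d$, by induction on the number of agents $q\ne d$ whose lists contain ties. Take such a $q$, and use strict lists for $d$.

If $d$ ranks $q$ first and $q$ uses a strict averse list, they are matched, by induction. So $q$ has no other option, and $q$ is an option of $d$ at the original profile. If $d$'s list begins with $j,q$ and $q$ uses a strict keen list, then $d$ receives $j$, so $d$ is not an option of $q$. When $q$ returns to his original list, $d$ still does not receive $q$, and must therefore receive $j$. □

## 4 Blocking pairs under strategy-proof mechanisms

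A Pareto optimal matching in SRC has at most $n(n-2)/4$ blocking pairs. Indeed, the four pairs joining two of its rooms form two alternative pairings, and each pairing contains at most one blocking pair. Strategy-proofness forces this bound to be attained, even when no blocking pair is necessary.

**Theorem 2.** *For every strategy-proof and Pareto optimal mechanism for SRC, there is a profile that has a stable matching and at which the output has $n(n-2)/4$ blocking pairs.*

*Proof.* By Theorem 1 the mechanism is a sequential dictatorship. Fix a perfect matching $M^*$. We construct the lists while running the mechanism.

When it selects the chooser $d_t$ at step $t$, pick another remaining agent $j_t\ne M^*(d_t)$. When four agents remain and the three other than $d_t$ include a pair of $M^*$, pick $j_t$ from that pair. This ensures that the last two agents are not a pair of $M^*$, so a choice is possible at every step.

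Let $d_t$'s list begin with $j_1,\ldots,j_t$, followed by $M^*(d_t)$ if he is not yet listed. Let $j_t$ rank $M^*(j_t)$ first and $d_t$ last. Then $d_t$ chooses $j_t$. For all $s<t$, both $\{j_s,d_t\}$ and $\{j_s,j_t\}$ block the output. This gives $2\binom{n/2}{2}=n(n-2)/4$ blocking pairs.

In $M^*$, every $j_t$ has his first choice, and every agent whom $d_t$ prefers to $M^*(d_t)$ is some $j_s$. Hence $M^*$ is stable. □

For independent uniformly random lists, Pittel [8] showed that with high probability some perfect matching has at most $n^{3/4+o(1)}$ blocking pairs. By contrast, under any of our mechanisms about one pair in sixteen blocks on average.

**Theorem 3.** *For independent uniformly random lists, the output of any strategy-proof and Pareto optimal mechanism for SRC has $n^2/32+O(n^{3/2})$ blocking pairs in expectation. The implied constant is absolute.*

*Proof.* Again we have a sequential dictatorship. At step $t$ there are $m_t=n-2t+2$ agents left. Expose the list of the chooser $d_t$, and then that of his partner $j_t$. The unexposed lists remain independent and uniform. In particular, given the earlier steps, $j_t$ is uniform among $m_t-1$ candidates.

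A chooser prefers his partner to everyone matched later. So every blocking pair has the form $\{j_s,d_t\}$ or $\{j_s,j_t\}$, with $s<t$. The probability that $d_t$ prefers $j_s$ to all his candidates is $1/m_t$. Hence pairs of the first kind contribute $O(n\log n)$.

If $v$ is still unmatched after step $s$, let $X_{s,v}$ be $1/2$ if $j_s$ prefers $v$ to $d_s$, and $-1/2$ if not. Otherwise let $X_{s,v}=0$. Given everything exposed before his list, $j_t$ prefers $j_s$ to $d_t$ with probability $1/2$. So $\{j_s,j_t\}$ blocks with probability $\frac14+\frac12\mathbb E X_{s,j_t}$.

Put $S_{t,v}=\sum_{s<t}X_{s,v}$. For fixed $v$, each summand has mean zero given the earlier steps, so $\mathbb E S_{t,v}^2\le n$. Therefore
$$
|\mathbb E S_{t,j_t}|\le\Big(\frac1{m_t-1}\sum_{v\in A}\mathbb E S_{t,v}^2\Big)^{1/2}\le\frac n{\sqrt{m_t-1}}.
$$
Summing over $t$, pairs of the second kind contribute $\frac14\binom{n/2}{2}+O(n^{3/2})$. □

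## 5 Rooms of other sizes

### Rooms of a fixed size

**Theorem 4.** *Let $k\ge3$, and let $n\ge2k$ be a multiple of $k$. A mechanism for the $k$-uniform setting is strategy-proof and Pareto optimal if and only if it is a sequential dictatorship.*

*Proof.* The first and last paragraphs of the proof of Theorem 1 apply unchanged. So it suffices to show that $f$ has a dictator. We use the following observation.

**(II)** *If three options of $d$ contain $q\ne d$, then no change to $q$'s list alters $O_d$.*

Indeed, an exchange of two adjacent entries leaves $U(P_q,R)$ unchanged for at least one of the three rooms $R$. It therefore preserves $O_d$, by Proposition 1, and we may repeat the argument.

We use induction on $n$. Proposition 3 covers $n=2k$, so let $n\ge3k$. For each room $e$, choose lists $P_e$ making it unanimous, and let $D(e)$ be the local dictator of $A\setminus e$. At an $(A\setminus e)$-closed profile extending $P_e$, all his rooms inside $A\setminus e$ are options. Each other member of $A\setminus e$ lies in $\binom{n-k-2}{k-2}\ge4$ of them. By (II), they are options at every profile extending $P_e$.

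Take $e,g$ as in Proposition 4, and fix $P_e$ and $P_g$. Both $D(e)$ and $D(g)$ lie outside $e\cup g$. If they were distinct, $D(e)$ could obtain a room containing $D(g)$ while $D(g)$ obtained a different room. So they are the same agent $d$.

Every other agent lies outside $e$ or outside $g$, and hence in at least three options of $d$. By (II), $O_d$ is the same at all profiles. Each room containing $d$ is an option at some unanimous profile, so $d$ is a dictator. □

### Flexible settings

**Lemma 7.** *In a flexible setting, an agent $d$ who commands $A$ at every profile is a dictator.*

*Proof.* Write $O(Y)$ for $d$'s option set at type $Y$. Each room containing $d$ is an option at some unanimous profile, so by Lemma 1 they all belong to $O(\emptyset)$. We show that if they all belong to $O(Y)$, and $q\notin Y\cup\{d\}$, then they all belong to $O(Y\cup\{q\})$. Lemma 1 then gives the result.

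Suppose that a room $C$ containing $d$ is missing from $O(Y\cup\{q\})$. It is not a pair. In each case below we give $q$ a keen list, and obtain his averse list by moving $\{d,q\}$ to the end.

- *Case (i): $C=\{d\}$.* Choose $r\notin\{d,q\}$ and isolate $q$ and $r$, with $\{q,r\}$ second in $q$'s keen list. Let $d$'s list begin with $\{d\},\{d,r\}$. When $q$ is keen, $\{d,r\}$ is formed. When $q$ is averse, $d$ is alone and $\{q,r\}$ is formed, by (I). So the keen $q$ gains by lying.

Thus $\{d\}\in O(Y\cup\{q\})$ and $|C|\ge3$. Let $d$'s list begin with $C,\{d\}$. Then $d$ is alone when $q$ is keen, and receives $C$ when $q$ is averse.

- *Case (ii): $q\in C$.* Put $C$ second in $q$'s keen list. The keen $q$ gains by submitting his averse list.
- *Case (iii): $q\notin C$.* Choose $r\in C\setminus\{d\}$ and isolate $q$ and $r$ as in Case (i). The room $\{q,r\}$ is formed when $q$ is keen, and not when he is averse. So the averse $q$ gains by lying. □

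**Lemma 8.** *In every flexible setting, $f$ has a dictator.*

*Proof.* Suppose first that the only rooms are the singletons and pairs. By Lemmas 2 and 7, it suffices to find an agent who commands $A$ at every type of size at most 1. We use induction on $n$. The case $n=3$ is Lemma 9 in the Appendix, so let $n\ge4$.

Fix an agent $a$ and a list $P_a$ that begins with $\{a\}$. If every $b\ne a$ ranks $\{b\}$ above $\{a,b\}$, then $a$ is alone, by Pareto optimality. Apply Proposition 2 to these sets of lists, with $B=A\setminus\{a\}$, and call the resulting agent $D(P_a)$. The sets include keen and averse lists with respect to this agent. So Lemma 1 gives the following.

**(III)** *Whenever $a$ submits $P_a$, every room that contains $D(P_a)$ and avoids $a$ is an option of $D(P_a)$.*

Take a profile $P$ in which everyone ranks being alone first. Since $\binom n2>n$, there are distinct $a,b$ with $D(P_a)\ne b$ and $D(P_b)\ne a$. If $D(P_a)\ne D(P_b)$, then by (III) the first could obtain the second as a partner while the second chose to be alone. So they are the same agent $d$, who commands $A$ at $P$ by (III).

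Let $q\ne d$, and let $d$'s list begin with $\{d,q\},\{d\}$. Then $q$ misses his first choice, and he still does so after moving $d$ to the end of his list. After that change $d$ cannot be alone, since Pareto optimality would then leave everyone alone. But being alone is an option of $d$, so he still receives $q$. By Proposition 1 he loses no options. Repeating this for each $q$, we may assume that $P$ has type $\emptyset$, with $d$ commanding $A$.

For this new $P$ we have $D(P_a)=d$ for every $a\ne d$. Otherwise $d$ could obtain $D(P_a)$ as a partner, although by (III) that agent can obtain his first choice of being alone. Now make one agent $q$ keen. For any $j\ne d$, choose $a\notin\{d,q,j\}$. By (III), $j$ is an option of $d$. So $d$ commands $A$ at type $\{q\}$, as required.

Finally, consider an arbitrary flexible setting. Extend each ranking of singletons and pairs by inserting the larger rooms, in a fixed order, immediately after the singleton. By Pareto optimality, no larger room is then formed. We obtain a strategy-proof and Pareto optimal mechanism for singletons and pairs, which has a dictator $d$. The extension preserves keenness and aversion, so under $f$ agent $d$ commands $A$ at every type. Now apply Lemmas 1 and 7. □

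**Theorem 5.** *In a flexible setting, a mechanism is strategy-proof and Pareto optimal if and only if it has the following form. It runs as in Figure 1 while at least three agents remain. A single remaining agent is left alone. Two remaining agents $a,b$ are dealt with by one of four rules, chosen as a function of the other agents' lists: they share a room exactly when (i) $a$ prefers this to being alone, (ii) $b$ does, (iii) both do, or (iv) at least one does.*

*Proof.* Given $f$, Lemma 8 and Proposition 2 provide the selection rule as in Theorem 1, for as long as at least three agents remain. With two agents left there are two outcomes. If the agents agree, Pareto optimality decides between them. By strategy-proofness, neither agent can alter the outcome without altering his ranking of these two outcomes. So the rule is determined by its values in the two cases of disagreement, which gives (i)–(iv).

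Conversely, each of the four rules is strategy-proof and Pareto optimal for two agents. The first paragraph of the proof of Theorem 1 covers the earlier steps. □

## 6 Concluding remarks

Three questions remain. Firstly, suppose that the permitted pairs form a publicly known graph and that being unmatched is always worst. Which graphs force a dictator? Complete graphs of even order do. Balanced complete bipartite graphs with at least four vertices do not, as noted in Section 1. Nor does the triangle, on which always returning the same pair is Pareto optimal.

Secondly, Corollary 1 provides a dictator when lists contain ties, but does not describe the rest of the mechanism.

Thirdly, Theorem 1 describes all Pareto optimal mixtures of deterministic strategy-proof mechanisms for SRC, and Theorem 3 extends to them by averaging. In voting with at least three alternatives, every strategy-proof randomised rule with Pareto optimal outputs is such a mixture [7]. Example 1 in the Appendix shows that this fails for roommates. We do not know whether such randomised mechanisms can achieve $o(n^2)$ blocking pairs on average.

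## References

1. D.J. Abraham and D.F. Manlove. Pareto optimality in the Roommates problem. Technical report, University of Glasgow, Department of Computing Science, 2004.
2. S. Bade and J. Root. Royal processions: incentives, efficiency and fairness in two-sided matching. arXiv:2301.13037, 2023.
3. S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7:31–38, 1990.
4. C. Basteck and L. Ehlers. On (constrained) efficiency of strategy-proof random assignment. *Econometrica*, 93, 2025.
5. D. Gale and L.S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.
6. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica*, 41:587–601, 1973.
7. A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.
8. B. Pittel. On random stable partitions. *International Journal of Game Theory*, 48:433–480, 2019.
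9. M. Pycia and M.U. Ünver. Incentive compatible allocation and exchange of discrete resources. *Theoretical Economics*, 12:287–329, 2017.
10. C. Rodríguez-Álvarez. Strategy-proof coalition formation. *International Journal of Game Theory*, 38:431–452, 2009.
11. J. Root and D.S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.
12. A.E. Roth. The economics of matching: stability and incentives. *Mathematics of Operations Research*, 7:617–628, 1982.
13. M.A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 10:187–217, 1975.
14. M.A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 48:587–597, 1981.
15. L.S. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1:23–37, 1974.

## Appendix

We give here the base case for Lemma 8, and the example mentioned in Section 6.

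**Lemma 9.** *Suppose that $n=3$ and the rooms are the singletons and pairs. Then some agent commands $A$ at every type of size at most 1.*

*Proof.* Write $*$ for being alone. Give agents $1,2,3$ the lists $(2,3,*)$, $(3,1,*)$ and $(1,2,*)$ respectively. Some pair is formed, and by cyclic symmetry we may assume that it is $\{1,2\}$. Agent 3 receives his last choice, so he is alone whatever he submits. Hence, as long as agent 1 submits $(2,3,*)$, agent 3 is never an option of agent 2.

Now let agents 2 and 3 submit $Q_2=(3,*,1)$ and $Q_3=(2,*,1)$. They are not paired, and leaving everyone alone is not Pareto optimal. So agent 1 is matched, with $q$ say. Let $r$ be the third agent. We write option sets as functions of the other two lists.

*Type $\emptyset$.* Suppose that $r\notin O_1(Q_q,Q_r)$. Since $\{q,r\}$ is unanimous, $O_1(Q_q,Q_r)=\{q,*\}$. Define the lists
$$L=(r,q,*)\ \text{for agent 1},\qquad Q'_q=(*,r,1),\qquad Q'_r=(q,1,*).$$
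By Proposition 1, $O_1(Q'_q,Q_r)=\{q,*\}$ also. Thus $\{1,q\}$ is formed at both $(L,Q_q,Q_r)$ and $(L,Q'_q,Q_r)$, and so
$$q\notin O_r(L,Q_q),\qquad q\notin O_r(L,Q'_q).\tag{1}$$

We have $1\in O_r(L,Q'_q)$, because $r$ can make the profile unanimous. So $\{1,r\}$ is formed at $(L,Q'_q,Q'_r)$, giving $r\in O_1(Q'_q,Q'_r)$.

On the other hand, if agent 1 submits $(r,*,q)$ against $Q_q,Q_r$, he is alone, and Pareto optimality forces $\{q,r\}$. Agent $r$ keeps this first choice on switching to $Q'_r$. Hence $r\notin O_1(Q_q,Q'_r)$.

The sets $O_1(Q_q,Q'_r)$ and $O_1(Q'_q,Q'_r)$ therefore differ. By Proposition 1, $q\notin O_1(Q_q,Q'_r)$. So agent 1 is alone at $(L,Q_q,Q'_r)$, and by (1) so are $q$ and $r$. Both would prefer to share, a contradiction. Thus agent 1 commands $A$ at type $\emptyset$.

*Types of size 1.* Let $\{q,r\}=\{2,3\}$, in either order. Let agent 1 submit $(r,*,q)$, and let $r$ submit $Q_r$. If $q$ submits $Q_q$, then $\{1,r\}$ is formed, so $r$ is not an option of $q$. If $q$ submits $(r,1,*)$, then $\{q,r\}$ is unanimous, so agent 1 has the option of being alone and does not receive $q$. Hence agent 1 is not an option of $q$ either.

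So $q$ is alone when he submits the keen list $(1,r,*)$. Leaving everyone alone is not Pareto optimal, so $\{1,r\}$ is formed. Also $q$ is an option of agent 1 here, by Proposition 1. Hence agent 1 commands $A$ at type $\{q\}$. □

*Example 1.* A randomised mechanism is *strategy-proof* if, for every $\ell$, an agent maximises the probability of receiving one of his first $\ell$ choices by telling the truth. We give such a mechanism for SRC whose outputs are Pareto optimal, but which is not a mixture of deterministic strategy-proof mechanisms. Perturbations of random serial dictatorship have been used in house allocation too; see [4].

There are four agents $w_1,\ldots,w_4$ and six *special* agents. Fix lists $Q$ for the special agents that begin as follows:
$$
\begin{array}{lll}
p:\ u\ \ v\ \ldots\qquad&u:\ w_1\ \ldots\qquad&v:\ w_2\ \ldots\\
p':\ u'\ \ v'\ \ldots&u':\ w_3\ \ldots&v':\ w_4\ \ldots
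\end{array}
$$
Toss two fair coins, and run Greedy-POM in the following order. Start with $\langle p,v\rangle$ if the first coin shows heads, and with $\langle u,p\rangle$ otherwise. Continue with $\langle p',v'\rangle$ or $\langle u',p'\rangle$ according to the second coin, and then with the other agents in a fixed order. The coins are independent, except that they are made equal when the special agents submit exactly $Q$.

At $Q$, each special agent's partner depends on only one coin. So at every profile he has the same distribution of partners as with independent coins, and he cannot gain by lying. No $w_i$ can influence the distribution of the order, so he cannot gain either.

Fix the lists of the $w_i$. Consider the 64 profiles obtained from $Q$ by letting any subset of the special agents exchange the last two entries of their lists. Call a profile even or odd according to the size of this subset. The pair $\{w_1,w_3\}$ is formed with probability $1/2$ at $Q$, and $1/4$ at the other 63 profiles. Hence its probabilities have different sums over the even and the odd profiles.

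For a sequential dictatorship these sums are equal. The exchanges affect no chooser's choice, since he has either one candidate or at least three. So they can affect the output only through the lists of the six agents removed in the first three steps. These cannot be exactly the special agents, since one of the three choosers would then be among $u,v,u',v'$ and would choose some $w_i$. Take the first special agent, in a fixed order, who remains after three steps, and exchange his last two entries. This pairs each even profile with an odd profile having the same output.

Any deterministic mechanism of positive weight in a mixture equal to ours would be Pareto optimal. If it were also strategy-proof, it would be a sequential dictatorship, by Theorem 1. So our mechanism is not a mixture of deterministic strategy-proof mechanisms. □
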